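# A RAY-BY-RAY PROOF OF THE CORRECTNESS OF SIMPLICIAL BRANCHING FOR k-HYPERPLANE CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem that underlies the *Iterative Simplicial-Complex Approximation* (ISCA) method for $k$-Hyperplane Clustering. The theorem states that gluing a simplex onto a facet of an inner approximation of the unit ball is a valid branching step. Our proof rests on one observation: a ray from the origin enters the glued simplex through the old facet and leaves it through a nondegenerate new one. On each ray, the set identity and the inclusions in the theorem become comparisons of intervals. The argument is self-contained, proves all four parts of the theorem, and needs no separate treatment of degenerate cases. We also give short proofs of ISCA's partition theorem and of its tight $\frac{1}{n^2}$ guarantee.

## 1 INTRODUCTION

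In *$k$-Hyperplane Clustering* ($k$-HC), points $a_1,\dots,a_m\in\mathbb R^n$ are to be fitted by $k$ hyperplanes, and each point pays its squared Euclidean distance to the nearest one. With $[k]:=\{1,\dots,k\}$, the problem reads

$$
\min_{(w,\gamma)}\big\{f(w,\gamma):\|w_j\|_2\ge 1,\ j\in[k]\big\},\qquad f(w,\gamma):=\sum_{i\in[m]}\min_{j\in[k]}(a_i^\top w_j-\gamma_j)^2. \tag{1}
$$

The problem goes back to Bradley & Mangasarian (2000). Amaldi & Coniglio (2013) gave an exact mixed-integer formulation, and Coniglio (2026) strengthened it with polyhedral norms. Anonymous (2026) then proposed ISCA, a Spatial Branch and Bound (SBB) method that replaces the unit ball $B:=\{w:\|w\|_2\le1\}$ by a growing union of inscribed simplices. The main theorem of that paper, its Theorem 2, justifies the branching step. It is proved there by a minimum-ratio test and a series of computations in conic coordinates.

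The geometry of this step has a longer history. Splitting a simplicial cone along a ray is the basic operation of the conical algorithm of Tuy (1964); see Horst & Tuy (1996) and Kuno & Ishihama (2015). The exchange of simplices in part (i) of the theorem is a bistellar flip (Santos, 2006). Lotz (2026, Lemma 3.5) proves a related signed identity for cones in general position, using the interval of nonnegative representations of a vector. Our tool is the classical distinction between the facets of a polytope that are visible from a point and those that are hidden from it. It appears in the beneath–beyond method (Grünbaum, 1967), in line shellings (Bruggesser & Mani, 1971), and in line clipping (Cyrus & Beck, 1978).

**Contributions.** We show that the whole of Theorem 2 of Anonymous (2026) follows from one application of this visibility criterion, to the glued simplex as seen from the origin. We prove the criterion too, so no outside result is used. We then reprove Theorems 3 and 7 of that paper, the former without an intermediate identity that fails in degenerate cases. The three theorems are due to Anonymous (2026) and the criterion is classical. Our contribution is the shorter derivation.

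## 2 THE RAY ARGUMENT

Throughout, $n\ge2$, and a *ray* is a closed half-line that starts at the origin. We first describe how a ray crosses a simplex and then apply this to ISCA. The proofs are collected in Appendix A.

### 2.1 GEOMETRIC DESCRIPTION OF A RAY CROSSING A SIMPLEX

The *barycentric coordinates* $\beta_0,\dots,\beta_n$ of an $n$-simplex $S\subset\mathbb R^n$ are the affine functions that express a point as an affine combination of the vertices of $S$. The simplex is the set where all of them are nonnegative. Its facet opposite the $i$-th vertex is $G_i:=\{x\in S:\beta_i(x)=0\}$, and $\operatorname{aff}G_i=\{x:\beta_i(x)=0\}$.

A ray that meets $S$ does so in a segment, possibly a single point. The signs of the numbers $\beta_i(0)$ determine the facets on which this segment can begin and end:

**Lemma 1.** *Let $x\in S\setminus\{0\}$, and let $R$ be the ray through $x$. Then $x$ is the first point of $R\cap S$ if and only if it lies on some $G_i$ with $\beta_i(0)<0$. It is the last point if and only if it lies on some $G_i$ with $\beta_i(0)>0$.*

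### 2.2 THE SBB STEP

An $(n-1)$-simplex $F\subset\mathbb R^n$ is *degenerate* if $0\in\operatorname{aff}F$. Otherwise, its vertices form a basis, $\operatorname{aff}F=\{w:\alpha_F^\top w=1\}$ for some $\alpha_F$, and each ray of $\operatorname{cone}(F)$ meets $F$ exactly once. The inequalities $\alpha_F^\top w\le1$ and $\alpha_F^\top w\ge1$ then divide $\operatorname{cone}(F)$ into

$$
\begin{aligned}
T(F)&:=\operatorname{conv}(F\cup\{0\})=\{sx:x\in F,\ 0\le s\le1\},\\
U(F)&:=\operatorname{cl}\big(\operatorname{cone}(F)\setminus T(F)\big)=\{sx:x\in F,\ s\ge1\}.
\end{aligned} \tag{2}
$$

A node of ISCA confines each normal to a set $U(F)$, called the *up-extension* of $F$. The main theorem describes what happens when such a node is split.

**Theorem 2** (Anonymous, 2026, Theorem 2). *Let $p_1,\dots,p_n\in\mathbb R^n$ be linearly independent unit vectors, and let $u=\sum_i b_ip_i$, with $b\ge0$, be a unit vector different from all of them. Put*

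$$
F^*:=\operatorname{conv}\{p_1,\dots,p_n\},\quad S':=\operatorname{conv}(F^*\cup\{u\}),\quad F_i':=\operatorname{conv}(\{u\}\cup\{p_\ell:\ell\ne i\}),
$$

*and $J:=\{i:b_i>0\}$. Then:*

*(i) $S'$ is an $n$-simplex, $S'\subseteq B$, and $T(F^*)\cup S'=\bigcup_{i\in J}T(F_i')$.*

*(ii) $F_i'$ is degenerate exactly when $b_i=0$, that is, when $u\in\operatorname{cone}\{p_\ell:\ell\neq i\}$. Also, $|J|\ge2$.*

*(iii) The cones over the $F_i'$, $i\in J$, have union $\operatorname{cone}(F^*)$, and no two share an interior point. Moreover, $U(F_i')\subseteq U(F^*)$ for each $i\in J$.*

*(iv) $\{w\in U(F^*):\|w\|_2\ge1\}\subseteq\bigcup_{i\in J}U(F_i')$.*

The idea is that, up to a positive factor, the relation $0=-u+\sum_ib_ip_i$ lists the barycentric coordinates of the origin with respect to $S'$. Their zeros give (ii). By Lemma 1, their signs show that each ray of $\operatorname{cone}(F^*)$ enters $S'$ through $F^*$, at some distance $s_-$ from the origin, and leaves it through some $F_i'$ with $i\in J$, at some distance $s_+$. The remaining claims are read off from $s_-\le s_+\le1$.

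ISCA starts from a regular simplex $\Delta=\operatorname{conv}\{v_0,\dots,v_n\}$, where $\|v_i\|_2=1$, $v_i^\top v_\ell=-1/n$ for $i\ne\ell$, and $\sum_iv_i=0$. It maintains a union of simplices $\mathcal S$, initially $\Delta$, and a list $\mathcal F$, initially the facets of $\Delta$. An *augmentation* takes $F^*\in\mathcal F$ and $u$ as in Theorem 2, adds $S'$ to $\mathcal S$, and replaces $F^*$ in the list by the $F_i'$, $i\in J$. Iterating Theorem 2 gives the global picture:

**Theorem 3** (Anonymous, 2026, Theorem 3). *After any finite number of augmentations, $\bigcup_{F\in\mathcal F}U(F)=\operatorname{cl}(\mathbb R^n\setminus\mathcal S)$, and no two of these up-extensions share an interior point. The list $\mathcal F$ consists exactly of the nondegenerate facets of the simplices of $\mathcal S$ that lie in $\partial\mathcal S$.*

**Remark 4.** The correctness of ISCA now follows as in Anonymous (2026). Since $\Delta\subseteq B$, Theorem 3 places each feasible normal in one of the initial up-extensions. By Theorem 2(iv), splitting an up-extension passes each of its feasible normals to a child. Branching on the assignment of a point loses no solution either. Hence an optimal solution survives in an active node unless that node is pruned by bound, in which case the incumbent is already optimal.

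## 3 THE APPROXIMATION GUARANTEE

For $K\in\{B,\Delta\}$, let $\mathrm{OPT}_K$ be the optimal value of $f$ subject to $w_j\notin\operatorname{int}K$ for all $j\in[k]$. Equivalently, the gauge of $K$ must be at least $1$ at each $w_j$. Thus $\mathrm{OPT}_B$ is the value of (1), and $\mathrm{OPT}_\Delta$ is that of ISCA's initial relaxation. The two differ by a factor of at most $n^2$:

**Theorem 5** (Anonymous, 2026, Theorem 7). *Every instance satisfies $\frac1{n^2}\mathrm{OPT}_B\le\mathrm{OPT}_\Delta\le\mathrm{OPT}_B$. For every $n$, some instance has $\mathrm{OPT}_\Delta=\frac1{n^2}\mathrm{OPT}_B>0$.*

We keep the scaling argument and the extremal instance of the original proof. Its two preparatory lemmas, on the polar and the gauge of $\Delta$, are replaced by the formula for the barycentric coordinates of $\Delta$.

## 4 COMPARISON WITH EARLIER PROOFS

The only earlier proof of the full Theorem 2 that we know is that of Anonymous (2026). Table 1 compares it with ours, after the common first step of showing that $\sum_ib_i>1$.

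Table 1: How each claim of Theorem 2 is obtained.

| Claim | Anonymous (2026) | This paper |
|---|---|---|
| (i), $\supseteq$ | convexity of $T(F^*)\cup S'$ | $[0,s_-]\cup[s_-,s_+]=[0,s_+]$ |
| (i), $\subseteq$ | ratio test and a chain of inequalities | the same identity |
| (ii), degeneracy | a determinant | $\beta_i(0)=0$ |
| (iii), covering | decomposition by the ratio test | the ray has an exit point |
| (iii), interiors | uniqueness of the minimizing ratio | it has only one |
| (iii), nesting | estimate of a coefficient sum | $s_-\le s_+$ |
| (iv) | expansion in a child's basis and a norm estimate | $s_+\le1$ |

Finding the exit facet in practice would still take a ratio test. The proof needs only that this facet exists, so it never expresses a point in the basis of a child.

Parts of the theorem can also be assembled from the literature. The identity in (i) follows from the two triangulations of the circuit $\{0,u\}\cup\{p_i:i\in J\}$ (Santos, 2006, Lemma 1.13), each joined to the remaining $p_i$. The first half of (iii) is the radial subdivision of a cone (Horst & Tuy, 1996). That route leaves the work inside two cited results, and nesting and (iv) must still be derived. Here Lemma 1 serves for all of these claims.

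## 5 CONCLUDING REMARKS

We have derived the validity of ISCA's branching from the signs of $n+1$ barycentric coordinates. The Euclidean inner product enters the proof of Theorem 2 only to show that $u\notin\operatorname{aff}F^*$. Whenever this condition holds, the proof therefore works for any compact convex set $K$ with $0\in\operatorname{int}K$ in place of $B$, with lengths measured by the gauge of $K$. The condition is automatic when $K$ is strictly convex, but not in general. For the $\ell_1$ ball in the plane, with $p_1=e_1$, $p_2=e_2$, and $u=(\frac12,\frac12)$, the set $S'$ is only a segment.

## AI USE STATEMENT

The text and the proofs were produced by a large language model. No proof depends on a computer calculation.

## REFERENCES

E. Amaldi and S. Coniglio. A distance-based point-reassignment heuristic for the k-hyperplane clustering problem. *European Journal of Operational Research*, 227(1):22–29, 2013.

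Anonymous. ISCA: An iterative simplicial-complex approximation method to solve k-hyperplane clustering to global optimality. Submitted to ICLR 2027, 2026.

P. S. Bradley and O. L. Mangasarian. k-plane clustering. *Journal of Global Optimization*, 16(1):23–32, 2000.

H. Bruggesser and P. Mani. Shellable decompositions of cells and spheres. *Mathematica Scandinavica*, 29:197–205, 1971.

S. Coniglio. Solving the 2-norm k-hyperplane clustering problem via multi-norm formulations. In *International Conference on Learning Representations*, 2026.

M. Cyrus and J. Beck. Generalized two- and three-dimensional clipping. *Computers & Graphics*, 3(1):23–28, 1978.

B. Grünbaum. *Convex Polytopes*. Wiley, 1967.

R. Horst and H. Tuy. *Global Optimization: Deterministic Approaches*. Springer, 3rd edition, 1996.

T. Kuno and T. Ishihama. A convergent conical algorithm with ω-bisection for concave minimization. *Journal of Global Optimization*, 61(2), 2015.

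M. Lotz. Monotone invariant valuations on convex cones. arXiv:2609.09335, 2026.

F. Santos. Geometric bistellar flips. The setting, the context and a construction. arXiv:math/0601746, 2006.

H. Tuy. Concave programming under linear constraints. *Soviet Mathematics Doklady*, 5:1437–1440, 1964.

## A PROOFS

**Proof of Lemma 1.** As $R\cap S$ is a segment, $x$ is its first (last) point if and only if $sx\notin S$ for all $s$ slightly smaller (larger) than $1$. The coordinates that are positive at $x$ stay positive near $x$. A coordinate that vanishes at $x$ satisfies $\beta_i(sx)=(1-s)\beta_i(0)$, because it is affine. This is negative for $s<1$ exactly when $\beta_i(0)<0$, and for $s>1$ exactly when $\beta_i(0)>0$. □

**Proof of Theorem 2.** Distinct unit vectors have inner product less than $1$, so

$$
1=u^\top u=\sum_ib_i\,u^\top p_i<\sum_ib_i=:Q.
$$

Hence $u\notin\operatorname{aff}F^*$, and $S'$ is an $n$-simplex. It lies in $B$ because its vertices do. Its facets opposite $u,p_1,\dots,p_n$ are $F^*,F_1',\dots,F_n'$. Dividing $0=-u+\sum_ib_ip_i$ by $Q-1$ gives the barycentric coordinates of the origin, in the same order:

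$$
\big(\beta_0(0),\beta_1(0),\dots,\beta_n(0)\big)=\frac{(-1,b_1,\dots,b_n)}{Q-1}. \tag{3}
$$

(ii) By (3), $0\in\operatorname{aff}F_i'$ if and only if $b_i=0$. If $|J|\le1$, the unit vector $u$ would be a nonnegative multiple of some $p_i$, and hence equal to it.

All the sets in the remaining claims lie in $\operatorname{cone}(F^*)$, so we may compare them one ray at a time. Fix a ray of this cone and identify its points with their norms. The ray meets $F^*$, and $F^*\subseteq S'\subseteq B\setminus\{0\}$ by (3). It therefore meets $S'$ in an interval $[s_-,s_+]$ with $0<s_-\le s_+\le1$. By Lemma 1 and (3),

$$
\text{the ray meets } F^* \text{ exactly at } s_-,\ \text{ and it meets } \textstyle\bigcup_{i\in J}F_i' \text{ exactly at } s_+. \tag{4}
$$

Together, (2) and (4) give the part of each set that lies on the ray.

(i) On the ray, the identity reads $[0,s_-]\cup[s_-,s_+]=[0,s_+]$.

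(iv) On the ray, $\bigcup_{i\in J}U(F_i')$ is $[s_+,\infty)$, which contains $[1,\infty)$.

(iii) On the ray, $U(F^*)$ is $[s_-,\infty)$, which contains $[s_+,\infty)$. This proves the nesting. By (4), for $i\in J$ the ray lies in $\operatorname{cone}(F_i')$ if and only if its point $s_+$ lies in $F_i'$, and this holds for at least one $i\in J$. So the cones cover $\operatorname{cone}(F^*)$, and two distinct ones intersect in $\operatorname{cone}(F_i'\cap F_\ell')$. This intersection has no interior point, since the face $F_i'\cap F_\ell'$ of $S'$ has only $n-1$ vertices. □

**Proof of Theorem 3.** We claim that, at every stage, the cones over the members of $\mathcal F$ cover $\mathbb R^n$, their interiors are pairwise disjoint, and

$$
\mathcal S=\bigcup_{F\in\mathcal F}T(F). \tag{5}
$$

In $\Delta$, all barycentric coordinates of the origin are positive. By Lemma 1, each ray thus meets the union of the facets exactly at its last point in $\Delta$. This gives the covering and (5). It also shows that two of the cones intersect in the cone over a face with $n-1$ vertices, which has no interior point. Theorem 2(i) and (iii) carry the claim through each augmentation.

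A point outside $\mathcal S$ lies in some $\operatorname{cone}(F)$, but by (5) not in $T(F)$, so it lies in $U(F)$. Since the finitely many $U(F)$ are closed, their union contains $\operatorname{cl}(\mathbb R^n\setminus\mathcal S)$.

Conversely, let $w\in\operatorname{int}U(F)$. Then $\alpha_F^\top w>1$, so $w\notin T(F)$. Also, $w$ is interior to $\operatorname{cone}(F)$, so it lies in none of the other cones, each of which is the closure of its interior. Hence $w$ lies in no other up-extension, and $w\notin\mathcal S$ by (5). As $U(F)$ is the closure of its interior, $U(F)\subseteq\operatorname{cl}(\mathbb R^n\setminus\mathcal S)$.

Finally, each $F\in\mathcal F$ lies in $\mathcal S\cap U(F)\subseteq\partial\mathcal S$. Any other nondegenerate facet of a simplex of $\mathcal S$ was the base $F^*$ of an augmentation. By (3), the simplices $T(F^*)$ and $S'$ lie on opposite sides of their common facet $F^*$. Both are contained in $\mathcal S$, so $F^*\not\subseteq\partial\mathcal S$. □

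**Remark 6.** The original proof of Theorem 3 maintains the stronger identity $\mathcal S\cap\operatorname{cone}(F)=T(F)$, which can fail. For $n=3$, augment $\operatorname{conv}\{v_0,v_1,v_2\}$ at $u=\frac{\sqrt3}{2}(v_0+v_1)$, and let $F=\operatorname{conv}\{v_0,v_1,v_3\}$. Then $u\in\mathcal S\cap\operatorname{cone}(F)$, but $\alpha_F^\top u=\sqrt3>1$. Identity (5) is unaffected, and it does not require the simplices to meet face to face.

**Proof of Theorem 5.** Since $\Delta\subseteq B$, we have $\mathrm{OPT}_\Delta\le\mathrm{OPT}_B$. The barycentric coordinates of $\Delta$ are $\beta_i(w)=(1+n\,v_i^\top w)/(n+1)$, as one checks at the vertices. Thus $w\notin\operatorname{int}\Delta$ if and only if $v_i^\top w\le-1/n$ for some $i$. By the Cauchy–Schwarz inequality, the least norm of such a $w$ is $1/n$, attained at $-v_0/n$.

Multiplying a feasible solution for $\mathrm{OPT}_\Delta$ by $n$ therefore makes it feasible for $\mathrm{OPT}_B$, and it multiplies $f$ by $n^2$. Hence $\mathrm{OPT}_B\le n^2\,\mathrm{OPT}_\Delta$.

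For $k=1$ and the data $\pm e_1,\dots,\pm e_n$, we have $f(w,\gamma)=2\|w\|_2^2+2n\gamma^2$. So $\mathrm{OPT}_B=2$ and $\mathrm{OPT}_\Delta=2/n^2$. □
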